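# When to Commit? Minimum Age of Information for Large Markov Updates under a Link Capacity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study a source that observes $n$ independent copies of a stationary, irreducible, finite-state continuous-time Markov chain, and sends lossless status updates over a noiseless link carrying $n$ bits per unit time. A fresh update is available in every slot. Since updates are correlated, the bits spent on a preempted update need not be wasted. We characterize the minimum average age of information (AoI) over all causal codes in the limit $n\to\infty$. We start with a general chain, and show that the limit equals the value of a control problem for a single copy. We also construct a periodic track-and-commit policy that strictly outperforms Always Skip with ideal differential compression. We then consider the binary symmetric chain, and prove that track-and-commit is optimal at every flip rate. This gives the minimum AoI as an explicit one-dimensional minimization. For this chain, the AoI of Always Skip is at most $3\sqrt e/4\approx1.237$ times the minimum, and the constant cannot be lowered.

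## I. Introduction

Remote monitors often need an exact copy of a large state that changes while it is being transmitted. The freshness of such a copy is measured by the Age of Information (AoI), the time elapsed since the newest delivered update was generated [1], [2]. When an update occupies the link for many slots, the source must decide whether to finish it or to turn to a newer one.

Wang, Feng and Yang [3] studied this skip-or-switch decision for a rate-limited link. For updates of equal size, they proved that the optimal policy switches sequentially: it follows new arrivals for a while, and then skips all arrivals until a delivery. Their simulations show that it reduces to Always Skip when arrivals are frequent, and they raised the problem of bounding the gap between the two policies. Preemption has also been studied for random service times [4]–[6] and for arbitrary arrivals and sizes [7]. In these models, the service given to one update does nothing for the next.

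Other works consider the content of updates. Lossless codes for memoryless sources are designed in [8], [9]. Differential encoding schemes for correlated sources are analyzed in [10], [11], and variable-length codes for Markov chains in [12]. Closest to our methods are sequential source coding [13], [14], where the decoding delays are fixed in advance, and rate-limited tracking under mean squared error [15]. To our knowledge, these results do not determine the smallest AoI that a link of given capacity permits for a correlated source.

In this paper, we determine this limit for large Markov updates, with a noiseless link and a fresh update in every slot. The source may code across updates, keep several in flight, and select updates by their content. We consider two settings.

1) *General finite-state chains.* We prove a coding theorem that reduces the problem to a single component of the status. We then show that preemption, with reuse of the bits already sent, always beats Always Skip.

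2) *The binary symmetric chain.* We solve the reduced problem. Let $h(t)$ be the conditional entropy of a component given its value $t$ time units earlier, and normalize the capacity to one bit per component per unit time. The minimum AoI is

$$
\min_{b:\ h'(b)<1,\ b\le h(b)}\left\{h(b)+\frac b2+\frac12\int_b^{h(b)}\frac{da}{1-h'(a)}\right\}.
$$

It is attained by a coded form of the sequential switching in [3]. We also find the exact worst-case loss of Always Skip for this source.

Copying a changing state approximately before freezing it is a familiar idea from live migration of virtual machines [16]. Our proofs use successive refinement [17], Mrs. Gerber's Lemma [18], and Marton's coupling [19], the last in the spirit of change-of-measure converses [20].

Section II gives the model. Sections III and IV treat general and binary symmetric chains, respectively. Section V evaluates the formula, and Section VI concludes. Longer proofs are in the appendices.

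## II. System Model and Problem Formulation

Let $X(t)$ be a stationary, irreducible continuous-time Markov chain on a finite alphabet $\mathcal X$, $|\mathcal X|\ge2$, with transition matrices $K_t$. The status $\mathbf X(t)=(X_1(t),\dots,X_n(t))$ consists of $n$ independent copies of $X$. Entropies are in bits.

Time is divided into slots of length $1/n$. At the start of each slot the source observes the current status, which is the update with that time stamp. It then sends one bit, which is received at the end of the slot. Other capacities are covered by rescaling time. An uncompressed update takes $d:=\lceil\log_2|\mathcal X|\rceil$ time units.

A *causal code* chooses each bit as a function of all updates observed so far. At the end of each slot, the destination may output one pair $(s,\mathbf x)$, where $s$ is an earlier slot boundary. The update is *delivered* if $\mathbf x=\mathbf X(s)$. Both ends have unlimited memory, share common randomness, and know $\mathbf X(0)$. Wrong outputs are not penalized, which strengthens the converse. The codes we construct never produce one.

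The AoI $\delta(t)$ is $t$ minus the largest time stamp delivered by time $t$, with $\delta(0)=0$. Our objective is

$$
\Delta_n:=\inf_{\text{causal codes}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\delta(t)\,dt .
$$

The results are stated in terms of

$$
h(t):=H(X(t)\mid X(0)),\qquad \kappa(t):=1-h'(t),\qquad \rho(t):=\frac{h(t)}t-1 .
$$

**Lemma 1.** *The function $h$ is bounded, continuous, strictly increasing and strictly concave. It is analytic on $(0,\infty)$, with $h(0)=0$ and $h'(0+)=\infty$.*

**Proof:** The increment $h(t+u)-h(t)=I(X(u);X(t+u)\mid X(0))$ is nonnegative, and is nonincreasing in $t$ by data processing. The entries of $K_t$ are positive and analytic for $t>0$. Hence $h$ is analytic, and being bounded and nonconstant, it is affine on no interval. Finally, a jump has probability $\Theta(t)$ as $t\to0$, so $h(t)=\Theta(t\log(1/t))$. ∎

Thus there are unique positive numbers $a_0<c_{\min}<D_0$ with

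$$
h'(a_0)=1,\qquad c_{\min}=h(a_0),\qquad h(D_0)=D_0 .
$$

Our baseline is *Always Skip with ideal differential compression*. It compresses the current update given the last delivered one, sends it to completion, and repeats. A transmission of length $D$ is followed by one of length $h(D)$, so the lengths converge to $D_0$. Its average AoI is $3D_0/2$.

## III. Updates from a General Markov Source

### A. Characterization of the Minimum AoI

The following object describes one component of the status.

**Definition 1 (Plan).** A plan on $[0,T]$ consists of times $0=t_0<\dots<t_m\le T$, finite-valued descriptions $U_0,\dots,U_m$, and a set of *committed* indices that contains $0$. Each $U_i$ is drawn with fresh randomness from a conditional distribution given $X(t_i)$ and $U^{i-1}:=(U_0,\dots,U_{i-1})$. If $i$ is committed, $X(t_i)$ must be a function of $U^i$.

For $i\ge1$, description $i$ has rate $r_i:=I(X(t_i);U_i\mid U^{i-1})$. Descriptions are served in order, so their finishing times are $f_0=0$ and

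$$
f_i=\max(f_{i-1},t_i)+r_i=\max_{1\le j\le i}\,(t_j+r_j+\dots+r_i). \tag{1}
$$

The AoI of the plan is $\delta(t)=t-\max\{t_i: i\text{ committed},\ f_i\le t\}$, and its *area* is $\int_0^T\delta(t)dt$. Let $R(T)$ be the infimum of the area over all plans.

Committing every $d$ time units shows that $R(T)\le 2dT$. Since $\delta$ starts at zero and rises with unit slope, a plan of area $A$ satisfies

$$
\delta(t)\le\sqrt{2A},\qquad 0\le t\le T. \tag{2}
$$

**Theorem 1.** *For every source as in Section II, the limit $\Delta^*:=\lim_{n\to\infty}\Delta_n$ exists, and, with $T$ ranging over the positive integers,*

$$
\Delta^*=\lim_{T\to\infty}\frac{R(T)}T=\sup_T\frac{R(T)}T .
$$

The proof is in Appendix A. The commit times of a plan are deterministic, so selecting updates by their content gains nothing in the limit.

### B. The Track-and-Commit Policy

Let $U_i$ be the latest description at time $t$. We say that the plan has *lag* $a$ if $U_i$ has the stationary distribution of $X$ and, given $U^i$, the state $X(t)$ has distribution $K_a(U_i,\cdot)$. The descriptions are then as informative about $X(t)$ as a sample of age $a$, although $U_i$ need not be an actual sample. Between descriptions, the lag grows at unit rate.

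**Lemma 2.** *One description of rate $h(a)-h(a')$ reduces the lag from $a>0$ to any $a'\in[0,a]$.*

**Proof:** Draw $U_i=u$ with probability

$$
\frac{K_{a-a'}(U_{i-1},u)\,K_{a'}(u,X(t_i))}{K_a(U_{i-1},X(t_i))}.
$$

Given $U^{i-1}$, the pair $(U_i,X(t_i))$ has distribution $K_{a-a'}(U_{i-1},u)K_{a'}(u,x)$. So the new lag is $a'$, and the conditional entropy of $X(t_i)$ falls from $h(a)$ to $h(a')$. ∎

**Definition 2 (Track-and-Commit).** Fix $c\in(c_{\min},D_0]$ and a step $\tau\in(0,c)$. Let $b=h^{-1}(c)$ and $U_0=X(0)$. After a commit at time $s$, inspect the lag at times $s+c,\ s+c+\tau,\ s+c+2\tau,\dots$

- If the lag exceeds $b$, *track*: reduce it by a description of rate $\tau$.
- Otherwise, *commit*: reduce it to zero, at rate at most $c$, and start a new cycle.

**Remark:** Each tracking step switches to the newest update and keeps what has already been sent. After a commit, all arrivals are skipped until the delivery. This is the sequential switching pattern of [3]. The choice $c=D_0$ is Always Skip.

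For $c\in(c_{\min},D_0]$, define

$$
L(c):=h^{-1}(c)+\int_{h^{-1}(c)}^{c}\frac{da}{\kappa(a)},\qquad
J:=\min_{c_{\min}<c\le D_0}\Big\{c+\frac{L(c)}2\Big\}. \tag{3}
$$

**Theorem 2.** *For every source as in Section II, $\Delta^*\le J<3D_0/2$. Every minimizer $c$ in (3) satisfies*

$$
\frac1{\kappa(h^{-1}(c))}-\frac1{\kappa(c)}=2. \tag{4}
$$

**Proof:** Under track-and-commit, every description finds the link idle, so each committed update is delivered within time $c$. Successive tracking steps change the lag by

$$
a\mapsto h^{-1}(h(a)-\tau)+\tau=a-\tau\,\frac{\kappa(a)}{h'(a)}+O(\tau^2),
$$

uniformly on $[b,c]$, where $\kappa/h'$ is bounded away from zero. As $\tau\to0$, the cycle length therefore tends to $c+\int_b^c h'/\kappa=L(c)$. The average AoI is at most $c$ plus half the cycle length, so Theorem 1 gives $\Delta^*\le c+L(c)/2$.

Differentiating (3) gives

$$
L'(c)=\frac1{\kappa(c)}-\frac1{\kappa(h^{-1}(c))}\le0. \tag{5}
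$$

Hence $c+L(c)/2$ has value $3D_0/2$ and derivative $1$ at $c=D_0$. It diverges as $c\downarrow c_{\min}$, because $\kappa(a)=O(a-a_0)$. The minimum is thus attained in the interior, where $L'(c)=-2$. ∎

## IV. Updates from a Binary Symmetric Source

In this section, each component is a bit that flips at rate $\mu>0$. With $H_2$ the binary entropy function and $p_t:=(1-e^{-2\mu t})/2$,

$$
h(t)=H_2(p_t),\qquad h'(t)=\mu e^{-2\mu t}\log_2\coth(\mu t)=\frac{2\mu}{\ln2}\sum_{j\ge1}\frac{e^{-4j\mu t}}{2j-1}. \tag{6}
$$

### A. Structure of the Optimal Policy

The converse needs only two properties of the source.

**(P1)** If $U$ is finite-valued, $U\to X(0)\to X(t)$ is a Markov chain, and $H(X(0)\mid U)=h(a)$, then $H(X(t)\mid U)\ge h(a+t)$.

**(P2)** $h'$ is log-convex.

Write $p\star q=p(1-q)+q(1-p)$. Mrs. Gerber's Lemma [18] states that if $H(X\mid U)=H_2(q)$, and $Y$ is obtained by flipping the bit $X$ with probability $p$ independently of $(X,U)$, then $H(Y\mid U)\ge H_2(p\star q)$. Since $p_a\star p_t=p_{a+t}$, this gives (P1). Property (P2) holds because $h'$ in (6) is a positive sum of exponentials.

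**Theorem 3.** *For the binary symmetric source with any $\mu>0$, and more generally for any source in Section II that satisfies (P1) and (P2),*

$$
\Delta^*=J .
$$

Thus, with $c$ a minimizer in (3), the source should track until the AoI reaches the threshold $L(c)$, and then commit.

To prove this, we first bound how quickly consecutive updates can be delivered. The *delay* of a committed index $i$ is $f_i-t_i$. For $c>c_{\min}$ and $D>0$, let

$$
\Psi(c,D):=\begin{cases}c-D+h(D), & D\le c,\\[2pt] h(b),\ \text{ where } b\in(a_0,c) \text{ solves } b+\int_b^c\frac{da}{\kappa(a)}=D, & D>c.\end{cases}
$$

The solution $b$ is unique, because the left side decreases from $\infty$ to $c$.

**Lemma 3.** *Assume (P1). For each $\varepsilon\in(0,c_{\min})$ there is a $T_\varepsilon$ with the following property. In any plan, if $s<s'$ are consecutive commit times with delays $c,c'$, and $s\ge T_\varepsilon$, then*

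$$
c+\varepsilon\ge c_{\min}+\varepsilon/2,\qquad c'+\varepsilon\ge\Psi(c+\varepsilon,\ s'-s).
$$

The next lemma is an average-cost Bellman inequality for this recursion. It shows that irregular schedules and overlapping updates cannot beat a fixed cycle.

**Lemma 4.** *Assume (P2). There is an increasing function $V$ on $(c_{\min},\infty)$, affine on $[D_0,\infty)$, such that for all $c>c_{\min}$, $D>0$ and $c'\ge\Psi(c,D)$,*

$$
D(c'-J)+\frac{D^2}2+V(c')-V(c)\ge0. \tag{7}
$$

Lemmas 3 and 4 are proved in Appendices B and C, respectively.

**Proof of Theorem 3:** Take a plan on $[0,T]$ with area $A\le R(T)+1=O(T)$. Let $0=s_0<s_1<\cdots$ be its commit times, $c_j$ their delays, and $D_j=s_j-s_{j-1}$. Let $j_1$ be the first index with $s_j\ge T_\varepsilon$, and $j_2$ the last index delivered by time $T$. By (2), for large $T$ we have $j_1<j_2$, and each of $s_{j_1}$, $T-s_{j_2}$ and $c_{j_2}$ is $O(\sqrt T)$.

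The area between deliveries $j-1$ and $j$ is $[(D_j+c_j)^2-c_{j-1}^2]/2$, and $c_0=0$. Hence

$$
A\ge\sum_{j=1}^{j_2}\big(D_jc_j+D_j^2/2\big).
$$

Discard the terms with $j\le j_1$. Apply Lemmas 3 and 4 to the others, with all delays increased by $\varepsilon$. The values of $V$ telescope, and

$$
A\ge(J-\varepsilon)(s_{j_2}-s_{j_1})-V(c_{j_2}+\varepsilon)+V(c_{\min}+\varepsilon/2)=(J-\varepsilon)T-O(\sqrt T).
$$

Theorem 1 gives $\Delta^*\ge J-\varepsilon$ for every small $\varepsilon$, and Theorem 2 gives $\Delta^*\le J$. ∎

### B. The Gap to Always Skip

The explicit solution answers the counterpart, for this source, of the question raised in [3].

**Theorem 4.** *For the binary symmetric source with any $\mu>0$,*

$$
1<\frac{3D_0/2}{\Delta^*}\le\frac{3\sqrt e}{4}.
$$

*As $\mu\to0$, the ratio tends to $3\sqrt e/4$ and $\Delta^*\sim(2\sqrt e/\mu)\,2^{-1/\mu}$. As $\mu\to\infty$, the ratio tends to $1$ and $\Delta^*\to3/2$.*

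The proof is in Appendix D. Large $\mu$ makes the updates nearly independent, and we recover the frequent-arrival behavior seen in [3]. For small $\mu$, the minimum AoI decays exponentially in $1/\mu$, the number of link bits available per flip.

## V. Numerical Results

The table gives approximate values from (3), (4) and (6). The tracking fraction is $1-c/L(c)$ at the optimal $c$.

| $\mu$ | Always Skip | $\Delta^*$ | Ratio | Tracking fraction |
|---|---|---|---|---|
| 1/8 | 0.121 | 0.101 | 1.20 | 0.46 |
| 1/4 | 0.756 | 0.650 | 1.16 | 0.41 |
| 1/2 | 1.304 | 1.165 | 1.12 | 0.33 |
| 1 | 1.48 | 1.38 | 1.07 | 0.23 |

For slowly varying sources, the optimal policy spends nearly half of its time describing updates that it never delivers.

## VI. Conclusions

We have characterized the minimum AoI over all causal codes for large finite-state Markov updates on a noiseless link. For every such source, tracking before committing strictly improves on Always Skip. For the binary symmetric source it is optimal, and the worst-case loss of Always Skip is the factor $3\sqrt e/4$. The results are asymptotic in $n$, use random codebooks, and assume a fresh update in every slot. For chains that fail (P1) or (P2), we have not determined whether $\Delta^*=J$.

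## Appendix A: Proof of Theorem 1

### 1) Converse

Fix an integer $T$, and let $R_n(T)$ be the minimum of $\mathbb E\int_0^T\delta$ over causal codes. Given $\mathbf X(kT)$, the status after time $kT$ is independent of the past. The past can therefore be simulated from $\mathbf X(kT)$ and common randomness. Revealing it to the destination turns each window $[kT,(k+1)T]$ into an instance of the finite-horizon problem. Hence $\Delta_n\ge R_n(T)/T$, and it suffices to show that $\liminf_nR_n(T)\ge R(T)$.

*Step 1: Fixing the schedule.* Take a deterministic code attaining $R_n(T)$. Fix $m$ and put $\tau=T/m$. For $k=1,\dots,m$, record the largest time stamp $s_k$ delivered by time $k\tau$, and the slot in which it was output, if any.

The record takes at most $(nT+1)^{2m}$ values. Those of probability below $n^{-1}(nT+1)^{-2m}$ have total probability at most $1/n$. So some value of the record defines an event $E$ with

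$$
\ln\frac1{\mathbb P(E)}=O(\log n),\qquad \mathbb E\Big[\int_0^T\delta\ \Big|\ E\Big]\le\frac{R_n(T)}{1-1/n}. \tag{8}
$$

Fix this value. Let $0=t_0<t_1<\cdots$ enumerate $0$ and the points $k\tau$ and $s_k$. There are at most $2m+1$ points, with gaps at most $\tau$.

*Step 2: Coupling.* Let $\xi_{0,l}=X_l(0)$. For $i\ge1$, let $\xi_{i,l}$ list one sampled path of component $l$ over $(t_{i-1},t_i]$ for each starting state, observed at the slot boundaries and at $t_i$. These are independent finite-valued variables, and they determine $E$.

We construct $\xi\sim\mathbb P$ and $\tilde\xi\sim\mathbb P(\cdot\mid E)$ as in [19], in lexicographic order of $(i,l)$. Given all earlier pairs, we maximally couple the unconditional law of $\xi_{i,l}$ with the conditional law of $\tilde\xi_{i,l}$ given the earlier $\tilde\xi$'s. Each $\xi_{i,l}$ is then independent of all earlier pairs. By Pinsker's inequality, the chain rule for divergence, and the Cauchy–Schwarz inequality, the expected number of unequal pairs is at most

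$$
\sqrt{\tfrac12\,n(2m+1)\ln(1/\mathbb P(E))}=o(n).
$$

Thus the processes $\mathbf X$ and $\tilde{\mathbf X}$ driven by $\xi$ and $\tilde\xi$ differ in $o(n)$ components on average.

Run the code on $\tilde{\mathbf X}$. Let $W(t)$ consist of $\tilde{\mathbf X}(0)$ and the bits received by time $t$. Since $\tilde\xi\in E$, the variable $W(k\tau)$ determines $\tilde{\mathbf X}(s_1),\dots,\tilde{\mathbf X}(s_k)$. Fano's inequality, applied to each component, gives

$$
H\big(\mathbf X(s_1),\dots,\mathbf X(s_k)\mid W(k\tau)\big)=o(n). \tag{9}
$$

*Step 3: Reduction to one component.* Let $Y_l=(X_l(t_i))_i$, and let $N$ be independent and uniform on $\{1,\dots,n\}$. As in sequential coding [13], [14], put

$$
B_i=\big(W(t_i),\ \mathbf X(0),\ (\mathbf X(s_k))_{s_k\le t_i}\big),\qquad \hat U_i=(N,Y_1,\dots,Y_{N-1},B_i).
$$

The variable $\xi_{i+1,l}$ is independent of $(B_i,Y_1,\dots,Y_{l-1},X_l(t_i))$. Hence $\hat U_i\to X_N(t_i)\to X_N(t_{i+1})$ is a Markov chain.

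Define a plan by drawing $U_i$ from the conditional law of $\hat U_i$ given $(X_N(t_i),\hat U^{i-1})$. By induction, $(X(t_i),U^i)$ has the same law as $(X_N(t_i),\hat U^i)$. We may therefore commit at time $0$ and at every $s_k$. For $t_i=s_k$ and $j<i$, the chain rule gives

$$
\sum_{l=j+1}^{i}r_l\le I(Y_N;\hat U_i\mid\hat U_j)=\frac1nI(Y_1,\dots,Y_n;B_i\mid B_j)\le\frac1nH(B_i\mid B_j)\le k\tau-t_j+o(1).
$$

The last step uses (9) and the fact that at most $n(k\tau-t_j)+1$ bits arrive in $(t_j,k\tau]$.

By (1), for large $n$ the plan delivers time stamp $s_k$ by time $(k+2)\tau$. Its AoI at any $t\ge3\tau$ is therefore at most $\delta(t-3\tau)+3\tau$, where $\delta$ is the AoI of the code on any sample path in $E$. For $t<3\tau$ it is at most $3\tau$. By (8),

$$
R(T)\le\frac{R_n(T)}{1-1/n}+3\tau T .
$$

Letting $n\to\infty$ and then $m\to\infty$ proves $\liminf_n\Delta_n\ge R(T)/T$.

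### 2) Achievability

Fix an integer $M\ge3$, put $u_k=kd$ for $k=1,\dots,M$, and take an integer $T>u_M$. Take a plan with area $A\le R(T)+1$. By inserting constant descriptions, we may assume that each $u_k$ is one of its times. We will use the plan in successive frames of length $T$.

*Step 1: Removing the initial knowledge.* Replace $U_0$ by a label $Z$, uniform on $\{1,\dots,M\}$ and independent of $X$. If $Z=k$, describe nothing before $u_k$. At $t_i=u_k$, draw a copy of $U^i$ from its conditional law given $X(t_i)$. From then on, follow the original plan.

Given $Z=k$, the rate at $t_i$ is zero before $u_k$, at most $d$ at $u_k$, and $r_i$ afterwards. The new rate $r_i'$ is the average over $k$. For $t_i\ge u_M$ and $1\le j\le i$, (1) gives

$$
t_j+\sum_{l=j}^ir'_l\le f_i+\frac1M\sum_{k:\,u_k\ge t_j}\big(d-(u_k-t_j)\big)\le f_i+\frac dM ,
$$

since only the first term of the last sum can be positive. Similarly,

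$$
d+\sum_{l=1}^i r'_l\le f_i+2d-\frac{(M+1)d}2\le f_i .
$$

So even if the link is busy until time $d$, every description with $t_i\ge u_M$ finishes by $f_i+d/M$.

*Step 2: Coding.* Each frame begins by sending the current update uncompressed. This keeps the AoI at most $T+d$ at all times. The $n$ labels are drawn from common randomness.

At the first slot boundary at or after $t_i$, both ends generate $2^{\lceil n(r_i'+\varepsilon)\rceil}$ codewords. These are drawn componentwise from the law of the new description given the earlier ones. The source queues the index of a codeword that is jointly typical with the current update and the earlier codewords. If there is none, it queues a failure symbol, after which the destination outputs nothing in this frame. Messages unfinished at the end of the frame are dropped.

We use robust typicality with small constants increasing in $i$, and two standard facts [21, Sec. 2.5 and Lemma 3.3].

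- A typical tuple remains jointly typical with the output of a memoryless channel, with probability tending to one. This applies to the evolution of the status between descriptions. Rounding to slots changes that channel by only $O(1/n)$.
- A random codebook whose rate exceeds the conditional mutual information contains a codeword jointly typical with a given typical tuple, with probability tending to one.

By induction on $i$, a frame fails with probability $o(1)$ as $n\to\infty$. Tuples of probability zero never occur in a typical sequence. Hence every committed update with $t_i\ge u_M$ whose codeword is received is decoded exactly. For small $\varepsilon$ and large $n$, a successful frame delivers it by $f_i+\eta$, where $\eta:=2d/M$, provided this time lies in the frame.

*Step 3: The AoI.* Let $\delta$ be the AoI of the original plan. By (2), that plan has delivered a time stamp of at least $u_M$ by time $t^*:=u_M+\sqrt{2A}$. In a successful frame, the AoI of the code at $t\in[d,T]$ is thus at most

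$$
\delta(t-\eta)+\eta+u_M\mathbf 1\{t-\eta<t^*\}.
$$

If the previous frame succeeded, the AoI on $[0,d)$ is $O(\sqrt T)$. For fixed $M$, it follows that

$$
\limsup_n\Delta_n\le\frac{R(T)}T+\frac{2d}M+O(T^{-1/2}).
$$

Therefore $\limsup_n\Delta_n\le\liminf_TR(T)/T\le\sup_TR(T)/T\le\liminf_n\Delta_n$. ∎

## Appendix B: Proof of Lemma 3

For $t\in[0,T]$, let $t_i$ be the latest description time and $s$ the latest commit time. Put

$$
z(t)=H(X(t)\mid U^i),\qquad Q(t)=(f_i-t)^++z(t).
$$

At each $t_i$, the first term of $Q$ rises by $r_i$ and the second falls by $r_i$. So $Q$ is continuous, and is continuously differentiable outside a finite set. At a commit time, $z=0$ and $Q$ equals the delay.

Define the nonincreasing function $\Phi(y)=h'(h^{-1}(y))$ for $0<y<h(\infty)$, and $\Phi(y)=0$ for $y\ge h(\infty)$. Between descriptions $z$ is nondecreasing, and (P1) gives $z'\ge\Phi(z)$. We have $z\le Q$. We also have $z\le h(t-s)$, since $U^i$ determines $X(s)$. Hence

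$$
Q'(t)\ge\max\{\Phi(Q(t)),\ h'(t-s)\}-1. \tag{10}
$$

While $Q\le c_{\min}-\varepsilon/2$, it increases at rate at least $\Phi(c_{\min}-\varepsilon/2)-1>0$. It thus reaches this level by a time $T_\varepsilon$ that does not depend on the plan, and never falls below it again. This proves the first claim.

The function $\hat Q=Q+\varepsilon$ also satisfies (10). Let $\hat c=c+\varepsilon$ and $y(t)=\Psi(\hat c,t-s)$ for $s<t\le s'$. For $t-s\le\hat c$, integrating $\hat Q'\ge h'(t-s)-1$ gives $\hat Q\ge y$. For $t-s>\hat c$, differentiating the definition of $\Psi$ gives $y'=\Phi(y)-1$. Wherever $\hat Q<y$, we then have

$$
(\hat Q-y)'\ge\Phi(\hat Q)-\Phi(y)\ge0 .
$$

So $\hat Q$ cannot fall below $y$. Taking $t=s'$ proves the second claim. ∎

## Appendix C: Proof of Lemma 4

### 1) Two inequalities

By (P2), $h'$ is convex. Hence $\kappa$ is concave, and $\rho(t)=\int_0^1h'(ut)du-1$ is convex, with $\rho'(t)=-(\kappa(t)+\rho(t))/t$.

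The function $\kappa$ lies below its tangent at $D_0$, and $\int_0^{D_0}\kappa=0$. Integrating the tangent gives $\kappa'(D_0)\le2\kappa(D_0)/D_0$. Therefore

$$
\kappa(y)\le\kappa(D_0)\,\frac{2y-D_0}{D_0},\qquad y\ge D_0. \tag{11}
$$

Next, we claim that

$$
\kappa(h(b))\le\kappa(b)+\rho(b),\qquad a_0<b\le D_0. \tag{12}
$$

Write $g=h'(b)<1$, $\sigma=-bh''(b)/h'(b)\ge0$, $\rho=\rho(b)\ge0$ and $\beta=g\sigma$. Log-convexity gives $h'(t)\ge ge^{-\sigma(t/b-1)}$. Since $h(b)=b(1+\rho)$,

$$
\kappa(h(b))-\kappa(b)\le g(1-e^{-\sigma\rho})\le\frac{\beta\rho}{1+\sigma\rho/2}.
$$

It suffices to show that $2+\sigma\rho-2\beta\ge0$. This is clear if $\beta\le1$. Otherwise $1<\beta\le\sigma$, and integrating the bound on $h'$ over $[0,b]$ gives

$$
\sigma(1+\rho)\ge g(e^\sigma-1)\ge\beta(1+\sigma/2+\sigma^2/6).
$$

Thus $2+\sigma\rho-2\beta\ge\beta(\sigma^2/6+\sigma/2-1)+2-\sigma$. The right side is affine in $\beta$. It equals $\sigma^2/6-\sigma/2+1>0$ at $\beta=1$, and $\sigma^3/6+(\sigma-2)^2/2>0$ at $\beta=\sigma$. This proves (12).

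### 2) The function $V$

Extend $L$ by $L(x)=D_0$ for $x>D_0$. Then $J\le x+L(x)/2$ for all $x>c_{\min}$. Let $V$ be a continuous antiderivative of

$$
v(x)=\begin{cases}\dfrac{x+L(x)-J}{\kappa(x)}, & c_{\min}<x\le D_0,\\[8pt] \dfrac{D_0}{2\kappa(D_0)}, & x>D_0.\end{cases}
$$

We have

$$
v(x)\ge\frac{L(x)}{2\kappa(\min\{x,D_0\})}>0, \tag{13}
$$

and this lower bound is nonincreasing in $x$ by (5). Denote the left side of (7) by $F$. It increases in $c'$, so we may take $c'=\Psi(c,D)$. There are three cases.

*Case 1: $D\le\min\{c,D_0\}$.* Here $c'-c=D\rho(D)\ge0$. Let $x=\min\{c',D_0\}$, $L=L(x)$ and $b=h^{-1}(x)$. Since $x\ge h(D)$, we have $D\le b\le L$. By (13) and $c'-J\ge-L/2$,

$$
F\ge\frac{DL}{2\kappa(x)}\Big[\rho(D)-\kappa(x)\Big(1-\frac DL\Big)\Big].
$$

Since $\kappa$ is increasing, (3) gives

$$
L\le b+\frac{x-b}{\kappa(b)}=b\,\frac{\kappa(b)+\rho(b)}{\kappa(b)}. \tag{14}
$$

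Together with (12), this yields $\rho(b)\ge\kappa(x)(1-b/L)$. Using the tangent to $\rho$ at $b$, and (12) again,

$$
\rho(D)\ge\rho(b)+\big(\kappa(b)+\rho(b)\big)\Big(1-\frac Db\Big)\ge\kappa(x)\Big(2-\frac bL-\frac Db\Big)\ge\kappa(x)\Big(1-\frac DL\Big).
$$

The last step is $(1-b/L)(1-D/b)\ge0$. Hence $F\ge0$.

*Case 2: $D_0<D\le c$.* Here $D_0<h(D)\le c'\le c$. The tangent to $\rho$ at $D_0$ gives $\rho(D)\ge-\kappa(D_0)(D-D_0)/D_0$. Thus

$$
V(c')-V(c)=\frac{D\rho(D)D_0}{2\kappa(D_0)}\ge-\frac{D(D-D_0)}2 .
$$

Therefore $F\ge D(c'+D_0/2-J)\ge0$, since $J\le3D_0/2$.

*Case 3: $D>c$.* Here $c'=h(b)$ with $a_0<b<c$. For $y\ge b$, put

$$
D_b(y)=b+\int_b^y\frac{da}{\kappa(a)},\qquad G(b,y)=h(b)+D_b(y).
$$

Then $\partial G/\partial b=-h'(b)^2/\kappa(b)<0$. For $y\ge b$ with $y>c_{\min}$, let

$$
F_b(y)=D_b(y)\big(h(b)-J\big)+\frac{D_b(y)^2}2+V(h(b))-V(y).
$$

We have $F=F_b(c)$ and, for $y\ne D_0$,

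$$
F_b'(y)=\frac{G(b,y)-J}{\kappa(y)}-v(y).
$$

For $y<D_0$, we have $y+L(y)=G(h^{-1}(y),y)$, so $F_b'(y)$ has the sign of $y-h(b)$. For $y>D_0$, we have $G(b,y)\ge G(y,y)\ge y+D_0$, and (11) gives

$$
F_b'(y)\ge\frac{y-D_0/2}{\kappa(y)}-\frac{D_0}{2\kappa(D_0)}\ge0.
$$

If $b\le D_0$, then $h(b)\in[b,D_0]$ and $F_b$ is minimized at $y=h(b)=c'$. Hence

$$
F\ge L(c')\big(c'+L(c')/2-J\big)\ge0.
$$

If $b>D_0$, then $F\ge F_b(b)$, which is nonnegative by Case 2 with $c=D=b$. ∎

## Appendix D: Proof of Theorem 4

The ratio exceeds one by Theorem 2. For the upper bound, we show that $c+L(c)/2\ge2D_0/\sqrt e$ for all $c\in(c_{\min},D_0)$.

*Step 1: $\ln h$ is concave in $\ln t$.* Put $w=2\mu t$ and $\Lambda=\ln\coth(w/2)$. By (6),

$$
-\frac{th''(t)}{h'(t)}=w+\frac{w}{\Lambda\sinh w}.
$$

The last term has logarithmic derivative $1/w-\coth w+1/(\Lambda\sinh w)$. This is nonnegative, because $\coth w-1/w\le1$ and $\Lambda\le\sinh\Lambda=1/\sinh w$. So $-th''/h'$ is increasing, and $h'(ut)/h'(t)$ increases in $t$ for each $u\in(0,1)$. Integrating over $u$ shows that $h(t)/(th'(t))$ is increasing, as claimed.

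*Step 2: Reduction to a power law.* Let $b=h^{-1}(c)<c$, and let $g(t)=Ct^\gamma$ agree with $h$ at $b$ and $c$. Then $0<\gamma<1$. By Step 1, $h\ge g$ on $[b,c]$ and $h\le g$ elsewhere. Hence $g'(b)\le h'(b)<1$, and the positive fixed point $D_g$ of $g$ satisfies $D_g\ge D_0$.

Let $L_g$ be defined by (3) with $g$ in place of $h$, and let $\psi(y)=1/(1-y)$. Convexity of $\psi$ and integration by parts give

$$
L(c)-L_g(c)\ge\int_b^c\psi'(g')\,(h-g)'\,dt=-\int_b^c\big(\psi'(g')\big)'\,(h-g)\,dt\ge0,
$$

since $\psi'(g')$ is decreasing. It remains to show that $c+L_g(c)/2\ge2D_g/\sqrt e$. By scaling, we take $D_g=1$ and $g(t)=t^\gamma$.

*Step 3: The power law.* For $y\in[c,1]$, put $\ell=-\ln y$, $\alpha_0=-\ln\gamma$, and

$$
\alpha_1=-\ln g'(g^{-1}(y))=\alpha_0-\frac{(1-\gamma)\ell}\gamma,\qquad \alpha_2=-\ln g'(y)=\alpha_0-(1-\gamma)\ell .
$$

Then $0<\alpha_1\le\alpha_2\le\alpha_0$, and

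$$
\alpha_2-\alpha_1=4\ell\sinh^2\frac{\alpha_0}2,\qquad \frac{\alpha_1+\alpha_2}2=\alpha_0-\ell\sinh\alpha_0\le\alpha_0(1-\ell).
$$

In particular, $\ell<1$. We apply (5), the fact that $(\sinh x)/x$ is increasing and at least one, and the AM–GM inequality:

$$
-L_g'(y)=\frac{\sinh\frac{\alpha_2-\alpha_1}2}{2\sinh\frac{\alpha_1}2\,\sinh\frac{\alpha_2}2}\ge\frac{\ell\,\alpha_0^2}{\alpha_1\alpha_2}\ge\frac{\ell}{(1-\ell)^2}=-\frac d{dy}\,\frac y{1+\ln y}.
$$

Since $L_g(1)=1$, we obtain $L_g(c)\ge c/r$, where $r=1+\ln c>0$. Thus

$$
c+\frac{L_g(c)}2\ge e^{r-1}\Big(1+\frac1{2r}\Big)\ge\frac2{\sqrt e},
$$

where the middle expression is minimized at $r=1/2$.

*Step 4: The limits.* Let $\mu\to0$, and put $\theta=(e/\mu)2^{-1/\mu}$ and $\nu=\mu/\ln2$. Expanding (6) gives, uniformly for $t/\theta$ in compact subsets of $(0,\infty)$,

$$
\rho(t)=\nu\ln(\theta/t)+o(\nu),\qquad \kappa(t)=\nu\big(1-\ln(\theta/t)\big)+o(\nu).
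$$

Hence $D_0\sim\theta$. At $b=\theta/\sqrt e$ we have $\rho(b)\sim\kappa(b)\sim\nu/2$. So $a_0<b<D_0$ and $h(b)\sim b$, while (14) gives $L(h(b))\le(2+o(1))b$. Therefore $J\le(2+o(1))\theta/\sqrt e$, which matches the lower bound.

Finally, $L(c)\ge c$ gives $3c_{\min}/2\le J<3D_0/2\le3/2$. As $\mu\to\infty$, we have $c_{\min}\ge\max_t(h(t)-t)\to1$. ∎
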